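\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}
\biboptions{sort&compress}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}[section]
\newdefinition{assumption}{Assumption}[section]
\newdefinition{remark}{Remark}[section]
\newproof{proof}{Proof}
\newproof{pA}{Proof of Theorem~\ref{T-exist}}
\newproof{pB}{Proof of Theorem~\ref{T-unique}}
\newproof{pC}{Proof of Proposition~\ref{P-bounded}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\Lg}{\mathscr{L}}
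\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\sCo}{\mathscr{C}_{\circ}}
\newcommand{\Sob}{\mathscr{W}^{2,p}}
\newcommand{\Sobl}{\mathscr{W}^{2,p}_{\mathrm{loc}}}
\newcommand{\lm}{\Lambda^{*}_{\mathrm{m}}}
\newcommand{\hit}{\breve{\tau}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}

\title{Risk-sensitive control of diffusions with near-monotone cost:\\
a short proof of existence, uniqueness and verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the results of Arapostathis and Biswas on infinite
horizon risk-sensitive control of diffusions. The diffusion is nondegenerate,
has locally Lipschitz coefficients of at most linear growth, and is controlled
through its drift from a compact action set. The running cost is locally
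Lipschitz, bounded below, and near-monotone relative to the optimal value.
We show that the Hamilton--Jacobi--Bellman equation has a solution bounded away
from zero, whose minimizing selectors are stable and optimal among all
admissible controls. The original proof obtains this last property only for
bounded data and under a condition on the radial drift; we need neither.
If the optimal value is strictly monotone on the right in the cost, then the
normalized solution is unique among those bounded away from zero, and its
selectors are the only optimal stationary Markov controls.
Existence and uniqueness both come from one Dirichlet problem with boundary
value~$1$. The proof uses linear elliptic theory, a fixed point theorem and
It\^o's formula.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In risk-sensitive control one minimizes the growth rate of an exponential
moment of the accumulated cost. The criterion goes back to \cite{HM}. For
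diffusions it was developed in \cite{FM,Nagai}, and \cite{survey} surveys the
subject. Its Hamilton--Jacobi--Bellman (HJB) equation is a nonlinear eigenvalue
problem on $\Rd$. This problem usually has many positive solutions, and one has
to find a solution that carries the optimal value. One approach assumes that the
dynamics are stable under every stationary control \cite{ABS}. Another assumes
that the cost penalizes large states; see \cite{BBK,Biswas}, and \cite{BM,Jas}
for discrete time. Arapostathis and Biswas \cite{AB} carried out the second
approach with no stability hypothesis. This paper gives a simpler proof of their
control results.

The state solves
\begin{equation}\label{E-sde}
\D X_t = b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t ,
\end{equation}
where $W$ is a standard Wiener process in $\Rd$ and $U$ takes values in a
compact metric space $\Act$. Let $\Uadm$ and $\Usm$ be the classes of admissible
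and of stationary Markov controls (see Section~\ref{S-model}). For a running
cost $c\colon\Rd\times\Act\to[1,\infty)$, set
\[
\Lambda^U_x(c):=\limsup_{T\to\infty}\frac1T
\log\Exp^U_x\Bigl[\E^{\int_0^T c(X_t,U_t)\,\D t}\Bigr],
\qquad \Lambda^U(c):=\inf_{x\in\Rd}\Lambda^U_x(c),
\]
and
\[
\Lambda^*_x:=\inf_{U\in\Uadm}\Lambda^U_x(c),\qquad
\Lambda^*:=\inf_{x\in\Rd}\Lambda^*_x,\qquad
\lm(c):=\inf_{v\in\Usm}\Lambda^v(c).
\]
We omit the argument $c$ when the cost is clear. Note that
$1\le\Lambda^*\le\lm$.

\begin{definition}\label{D-nm}
The cost $c$ is \emph{near-monotone relative to} $\lambda\in\RR$ if the set
$\{x: \min_{u}c(x,u)\le\lambda+\epsilon\}$ is compact (possibly empty) for some
$\epsilon>0$.
\end{definition}

The control results of \cite{AB} are its Proposition~1.1, Theorem~1.2 and
Proposition~1.3. For a near-monotone cost they give a solution of the HJB
equation and a control that is optimal in $\Usm$. Optimality in $\Uadm$ is
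proved when the data are bounded and the outward drift vanishes at infinity.
Uniqueness and verification are proved when $\lm$ is strictly monotone on the
right in $c$. The proofs use four approximation schemes. They rest on the
principal eigenvalue theory of nonlinear operators \cite{QS}, on a Harnack
inequality for a class of superharmonic functions, and on a study of the ground
state diffusion by Girsanov's theorem.

Later work has widened the range of optimality in $\Uadm$. A gradient estimate
extends the method of \cite{AB} to certain unbounded drifts and costs
\cite[Proposition~5.1]{ABBS}; see also \cite[Theorem~3.1]{ABor}. Anugu and Pang
\cite{AP} prove $\Lambda^*=\lm$ for uniformly nondegenerate diffusions with
$\lm<\infty$, under a structural hypothesis that covers inf-compact costs. They
take \cite[Proposition~1.3]{AB} as an input and add a variational representation
and ergodic games. They also note that the equality was not known under
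near-monotonicity in general.

We prove all three results of \cite{AB} from a single Dirichlet problem, and the
equality $\Lambda^*=\lm$ comes out under near-monotonicity alone. The idea is
to prescribe the value $1$, instead of $0$, on the boundary of a large ball. If
$\lambda>\Lambda^*$, some admissible control makes
$\exp\int_0^t(c-\lambda)\,\D s$ small in expectation at the exit time. The
solution of the Dirichlet problem with parameter $\lambda$ must then drop
below~$1$. Its minimum is therefore interior, and near-monotonicity places the
minimum in a fixed ball. Dividing by the minimum gives functions that are at
least $1$ everywhere and, by Harnack's inequality, locally bounded. Their limit
solves the HJB equation and is bounded away from zero. This lower bound is what
verification requires, and its absence for zero boundary data is the obstacle
described in \cite[Remark~3.2]{AB}. Adding a compactly supported term to the
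same problem gives uniqueness.

Several ingredients are borrowed. Building positive solutions from constant
boundary data is classical for linear equations \cite{FCS}, and Dirichlet
problems with nonzero data are used for ergodic Bellman equations in \cite{KS}.
Locating a minimum by near-monotonicity is standard in ergodic control
\cite[Chapter~3]{book}. The dichotomy in the uniqueness proof comes from
criticality theory \cite[Chapter~4]{Pinsky} and is used in
\cite[Lemma~2.11 and Theorem~1.2]{AB}. Lemmas~\ref{L-super} and~\ref{L-touch}
below follow \cite[Lemmas~2.1 and~3.5]{AB}, and are proved here in full. What we
add is the truncated problem \eqref{E-Dir}, its comparison with an arbitrary
admissible control, and the use of its lower bound for both existence and
uniqueness. The separate results of \cite[Theorems~1.4--1.8]{AB} on uncontrolled
diffusions are neither used nor reproved.

Sections~\ref{S-not} and~\ref{S-model} fix the notation and the model.
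Section~\ref{S-main} states the results, and Section~\ref{S-tools} lists the
textbook facts we use. Solutions are constructed in Section~\ref{S2}, and the
control results are deduced in Section~\ref{S3}.

\subsection{Notation}\label{S-not}

We write $B_r(z)$ for the open ball of radius $r$ about $z$, and $B_r=B_r(0)$.
The exit time of $X$ from $B_r$ is $\tau_r$, and its hitting time of $B_r$ is
$\hit_r$. Repeated indices are summed, $s\wedge t=\min\{s,t\}$, and $1/0=\infty$.
The class $\sCo$ consists of the continuous functions $h\colon\Rd\to[0,\infty)$
that vanish at infinity and are not identically zero. We fix $p\in(d,\infty)$ and
denote by $\Sob$ and $\Sobl$ the usual Sobolev spaces. Equations and
inequalities involving second derivatives of Sobolev functions hold almost
everywhere.

\subsection{The model}\label{S-model}

Put $a=\sigma\sigma^{\mathsf T}$. The standing assumptions are those of
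\cite{AB}.
\begin{itemize}
\item[(A1)] The functions $b$, $\sigma$ and $c\ge1$ are continuous, and are
locally Lipschitz in $x$, uniformly in $u$.
\item[(A2)] For some $C_0$, we have
$\abs{b(x,u)}^2+\operatorname{trace}a(x)\le C_0(1+\abs{x}^2)$ on
$\Rd\times\Act$.
\item[(A3)] The matrix $a$ is uniformly positive definite on every ball.
\end{itemize}
A jointly measurable $\Act$-valued process $U$ is \emph{admissible} if, for
$s<t$, the increment $W_t-W_s$ is independent of the history of $(X_0,U,W)$ up to
time $s$. A \emph{stationary Markov control} is a Borel map $v\colon\Rd\to\Act$,
applied as $U_t=v(X_t)$. In both cases \eqref{E-sde} has a unique strong
solution, and $\tau_n\to\infty$ almost surely \cite[Section~2.2]{book},
\cite{GK}. A control $v\in\Usm$ is \emph{stable} if it makes $X$ positive
recurrent, that is, if $\Exp^v_x[\hit_r]<\infty$ whenever $\abs{x}>r>0$. It is
enough to check this for one $r$ \cite[Theorem~2.6.10]{book}.

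Define
\[
\Lg^u\varphi:=\tfrac12a^{ij}\partial_{ij}\varphi
+b^i(\cdot,u)\,\partial_i\varphi,\qquad
\cG\varphi:=\min_{u\in\Act}\bigl[\Lg^u\varphi+c(\cdot,u)\varphi\bigr].
\]
For $v\in\Usm$, substituting $u=v(x)$ in $b$, $c$ and $\Lg^u$ gives $b_v$, $c_v$
and $\Lg_v$. We call $v$ a \emph{selector} for $\varphi$ if
$\Lg_v\varphi+c_v\varphi=\cG\varphi$ almost everywhere. The set of optimal
stationary Markov controls is
\[
\Usm^*:=\{v\in\Usm:\ \Lambda^v_x=\lm\ \text{for all }x\in\Rd\}.
\]
For a given control we write
\[
Z^\lambda_t:=\exp\int_0^t\bigl[c(X_s,U_s)-\lambda\bigr]\,\D s,
\qquad Z_t:=Z_t^{\Lambda^*}.
\]

\subsection{Main results}\label{S-main}

In all three statements (A1)--(A3) hold, $\Lambda^*<\infty$, and $c$ is
near-monotone relative to $\Lambda^*$. Let
\[
\mathfrak V:=\bigl\{(V,\Lambda)\in\Cc^2(\Rd)\times\RR:\
V>0,\ V(0)=1,\ \Lambda\le\Lambda^*\bigr\},\qquad
\mathfrak V_\circ:=\bigl\{(V,\Lambda)\in\mathfrak V:\ \inf V>0\bigr\}.
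\]

\begin{theorem}\label{T-exist}
There is a function $V^*\in\Cc^2(\Rd)$ with $V^*(0)=1$ and $\inf V^*>0$ such that
\begin{equation}\label{E-HJB}
\cG V^*=\Lambda^*V^*\quad\text{in }\Rd .
\end{equation}
For any such function, every selector $v$ for $V^*$ is stable and satisfies
$\Lambda^v_x=\Lambda^*$ for all $x$. In particular,
$\Lambda^*_x=\Lambda^*=\lm$ for all $x$.
\end{theorem}

From now on $V^*$ denotes a function as in Theorem~\ref{T-exist}.

\begin{theorem}\label{T-unique}
Suppose that
\begin{equation}\label{E-mono}
\lm(c+h)>\lm(c)\qquad\forall\,h\in\sCo .
\end{equation}
Then the following hold.
\begin{enumerate}
\item[\upshape(i)] The pair $(V^*,\Lambda^*)$ is the only solution of
$\cG V=\Lambda V$ in $\mathfrak V_\circ$.
\item[\upshape(ii)] A control $v\in\Usm$ belongs to $\Usm^*$ if and only if it is
a selector for $V^*$.
\item[\upshape(iii)] For every $v\in\Usm^*$ and $r>0$,
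\begin{equation}\label{E-rep}
V^*(x)=\Exp^v_x\bigl[Z_{\hit_r}V^*(X_{\hit_r})\bigr]
\qquad\text{for }\abs{x}>r .
\end{equation}
\end{enumerate}
Conversely, and without assuming \eqref{E-mono}, if \eqref{E-rep} holds for some
$v\in\Usm^*$ and some $r>0$, then $\Lambda^v(c+h)>\Lambda^v(c)$ for all
$h\in\sCo$.
\end{theorem}

The additional hypothesis of \cite{AB} is needed only for the last statement.

\begin{assumption}\label{A-bdd}
The functions $b$, $\sigma$ and $c$ are bounded, $\sigma$ is Lipschitz, $a$ is
uniformly positive definite on $\Rd$, and
$\max_u\langle b(x,u),x\rangle^+/\abs{x}\to0$ as $\abs{x}\to\infty$.
\end{assumption}

\begin{proposition}\label{P-bounded}
Under Assumption~\ref{A-bdd}, every solution of $\cG V=\Lambda V$ in
$\mathfrak V$ lies in $\mathfrak V_\circ$. Moreover, every selector $v$ for $V^*$
satisfies
\begin{equation}\label{E-mart}
V^*(x)=\Exp^v_x\bigl[Z_TV^*(X_T)\bigr]\qquad\forall\,T\ge0,\ x\in\Rd .
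\end{equation}
\end{proposition}

The three proofs are in Section~\ref{S3}.

\begin{remark}
Since $\Lambda^*\le\lm$, near-monotonicity relative to $\lm$ implies
near-monotonicity relative to $\Lambda^*$. Hence Theorems~\ref{T-exist}
and~\ref{T-unique} contain \cite[Proposition~1.3]{AB}. Theorem~\ref{T-exist} and
\eqref{E-mart} give \cite[Proposition~1.1]{AB}. Theorem~\ref{T-unique} and the
first assertion of Proposition~\ref{P-bounded} give \cite[Theorem~1.2]{AB}, where
uniqueness is asserted in $\mathfrak V$.
\end{remark}

\subsection{Standard results used in the proofs}\label{S-tools}

Let $\cA=\frac12a^{ij}\partial_{ij}+\ell^i\partial_i+q$, where $\ell$ and $q$ are
Borel and bounded by a constant $K$ on the domain in question. Facts (F1)--(F5)
are taken from \cite{GT}.

\begin{itemize}
\item[(F1)] \emph{Maximum principles} (Theorems~9.1 and~9.6). Let $D$ be bounded
and open, and let $q\le0$. If $\varphi\in\Sobl(D)\cap\Cc(\bar D)$ satisfies
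$\cA\varphi\le0$ in $D$ and $\varphi\ge0$ on $\partial D$, then $\varphi\ge0$ in
$D$. If $D$ is also connected, then $\varphi>0$ in $D$ or $\varphi\equiv0$.

\item[(F2)] \emph{Harnack's inequality} (Corollary~9.25). If $\varphi>0$ and
$\cA\varphi=0$ in $B_{r+1}(z)$, then
$\sup_{B_r(z)}\varphi\le C\inf_{B_r(z)}\varphi$. The constant depends only on
$d$, $r$, $K$ and the ellipticity bounds of $a$ on $B_{r+1}(z)$.

\item[(F3)] \emph{$L^p$ theory} (Theorems~9.11, 9.13, 9.15 and Lemma~9.17). With
$C$ depending only on $d$, $p$, $r$, $K$ and $a$,
\[
\norm{\varphi}_{\Sob(B_r)}\le C\bigl(\norm{\varphi}_{L^\infty(B_{r+1})}
+\norm{\cA\varphi}_{L^\infty(B_{r+1})}\bigr).
\]
If $\varphi\in\Sob(B_r)$ is constant on $\partial B_r$, then $B_{r+1}$ may be
replaced by $B_r$. If $q\le0$ and $f\in L^\infty(B_r)$, the problem $\cA w=f$ in
$B_r$, $w=1$ on $\partial B_r$, has a unique solution in $\Sob(B_r)$, and this
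solution is a continuous affine function of $f$. We also use that $\Sob(B_r)$
embeds compactly in $\Cc^{1,\alpha}(\bar B_r)$ for $0<\alpha<1-d/p$.

\item[(F4)] \emph{Regularity} (Theorem~9.19). If $\varphi\in\Sobl(\Rd)$ and
$a^{ij}\partial_{ij}\varphi$ is locally H\"older continuous, then
$\varphi\in\Cc^2(\Rd)$.

\item[(F5)] \emph{The Leray--Schauder theorem} (Theorem~11.3). A continuous
compact map $\mathcal T$ of a Banach space into itself has a fixed point if the
solutions of $\varphi=s\mathcal T\varphi$, $s\in[0,1]$, form a bounded set.

\item[(F6)] \emph{The It\^o--Krylov formula} \cite[Sections~2.2
and~2.10]{Krylov}. Under any control, $X$ spends zero time in each Lebesgue null
set. If $\varphi\in\Sob(B_n)$, $x\in B_n$, and $\theta\le\tau_n$ is a bounded
stopping time, then
\[
\Exp^U_x\bigl[Z^\lambda_\theta\varphi(X_\theta)\bigr]=\varphi(x)
+\Exp^U_x\int_0^\theta Z^\lambda_s
\bigl[\Lg^{U_s}\varphi+(c(\cdot,U_s)-\lambda)\varphi\bigr](X_s)\,\D s .
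\]
\end{itemize}
Finally, a function on $\Rd\times\Act$ that is Borel in $x$ and continuous in $u$
has a Borel minimizer $u=v(x)$ \cite[Theorem~18.19]{AlB}. In particular,
selectors exist.

\section{The Dirichlet problem and the multiplicative Poisson equation}\label{S2}

By near-monotonicity we may fix $\epsilon>0$ and $R>0$ such that
\begin{equation}\label{E-nm}
c(x,u)\ge\Lambda^*+\epsilon\qquad\text{for }\abs{x}\ge R,\ u\in\Act .
\end{equation}
The proofs in this section do not use the continuity of $b$ and $c$ in $x$. It is
enough that these functions are Borel, locally bounded and continuous in $u$.
This will allow us to apply the results to the model obtained by fixing a
stationary Markov control.

For an integer $n>R$, a number $\lambda\in[\Lambda^*,\Lambda^*+\epsilon]$ and a
function $h\in\sCo\cup\{0\}$, consider the problem
\begin{equation}\label{E-Dir}
\min_{u\in\Act}\bigl[\Lg^u\varphi+c(\cdot,u)(\varphi\wedge n)\bigr]
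+h\,(\varphi\wedge1)=\lambda\varphi\quad\text{in }B_n,
\qquad\varphi=1\quad\text{on }\partial B_n .
\end{equation}
The truncations make this problem solvable without any spectral condition. They
do no harm in It\^o's formula, because a positive solution satisfies
\begin{equation}\label{E-sub}
\Lg^u\varphi+c(\cdot,u)\varphi\ge\lambda\varphi
\quad\text{for all }u\in\Act,\ \text{a.e. on }B_n\cap\{h=0\}.
\end{equation}

\begin{lemma}\label{L-Dir}
Problem \eqref{E-Dir} has a positive solution $\varphi\in\Sob(B_n)$ that
satisfies
\begin{equation}\label{E-low}
\varphi\ge1\wedge\min_{\bar B_R}\varphi\quad\text{in }B_n .
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in\Cc^1(\bar B_n)$, let $\mathcal T\varphi$ be the solution $w$ of
\[
\tfrac12a^{ij}\partial_{ij}w-\lambda w
=-\min_{u\in\Act}\bigl[b^i(\cdot,u)\partial_i\varphi
+c(\cdot,u)(\varphi^+\wedge n)\bigr]-h\,(\varphi^+\wedge1),
\qquad w|_{\partial B_n}=1 .
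\]
The right side is a Lipschitz map of $\varphi$ from $\Cc^1(\bar B_n)$ to
$L^\infty(B_n)$. By (F3), $\mathcal T$ is a continuous compact map of
$\Cc^1(\bar B_n)$ into itself. Suppose that $\varphi=s\mathcal T\varphi$ with
$s\in[0,1]$, and let $v$ attain the minimum. Then
\begin{equation}\label{E-lin}
\tfrac12a^{ij}\partial_{ij}\varphi+s\,b_v^i\partial_i\varphi-\lambda\varphi
=-s\bigl[c_v(\varphi^+\wedge n)+h\,(\varphi^+\wedge1)\bigr],
\qquad\varphi|_{\partial B_n}=s .
\end{equation}
The right side takes values in $[-M,0]$, with $M$ independent of $s$ and
$\varphi$. So $0\le\varphi\le1+M/\lambda$ by (F1), and (F3) bounds $\varphi$ in
$\Cc^1(\bar B_n)$. By (F5), $\mathcal T$ has a fixed point $\varphi$. It is
positive by \eqref{E-lin} and (F1), and hence it solves \eqref{E-Dir}.

Let $\gamma$ denote the right side of \eqref{E-low}, and let
$D=\{x\in B_n:\varphi(x)<\gamma\}$. The open set $D$ does not meet $\bar B_R$, and
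both truncations are inactive on it. Hence
$\Lg_v\varphi=(\lambda-c_v-h)\varphi\le0$ in $D$, by \eqref{E-nm}. Since
$\varphi=\gamma$ on $\partial D$, (F1) shows that $D$ is empty.
\qed\end{proof}

\begin{lemma}\label{L-lim}
Fix $h\in\sCo\cup\{0\}$. Let $\varphi_k$ be given by Lemma~\ref{L-Dir} for
$(n_k,\lambda_k,h)$, where $n_k\to\infty$ and $\lambda_k\to\Lambda^*$, and put
$\beta_k=\min_{\bar B_R}\varphi_k$. Along a subsequence, $\beta_k$ tends to some
$\beta\in[0,\infty]$, and $\varphi_k/\beta_k$ converges locally uniformly to a
positive function $V\in\Sobl(\Rd)$. Moreover:
\begin{enumerate}
\item[\upshape(a)] if $\beta<\infty$, then $\inf V>0$ and
$\cG V+h\,(V\wedge\beta^{-1})=\Lambda^*V$;
\item[\upshape(b)] if $\beta=\infty$, then $\cG V\ge\Lambda^*V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_k=\varphi_k/\beta_k$, and let $v_k$ attain the minimum in \eqref{E-Dir}.
Then $\Lg_{v_k}V_k+q_kV_k=0$ for some $q_k$ with
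$\abs{q_k}\le c_{v_k}+h+\lambda_k$. Since $\min_{\bar B_R}V_k=1$, (F2) bounds
$V_k$ above and away from zero on each ball, uniformly in large $k$. By (F3), a
subsequence converges to a positive function $V$, weakly in $\Sob$ and strongly
in $\Cc^1$ on each ball. We may also assume that $\beta_k\to\beta$ and
$n_k/\beta_k\to N$ in $[0,\infty]$.

Divide \eqref{E-Dir} by $\beta_k$. The second order term is linear and does not
depend on $u$, so it converges weakly. The other terms converge locally
uniformly. Therefore
\[
\min_{u\in\Act}\bigl[\Lg^uV+c(\cdot,u)(V\wedge N)\bigr]
+h\,(V\wedge\beta^{-1})=\Lambda^*V .
\]
If $\beta<\infty$, then $N=\infty$, and $V\ge1\wedge\beta^{-1}$ by
\eqref{E-low}. This proves (a). If $\beta=\infty$, the term containing $h$
vanishes, and (b) follows from $V\wedge N\le V$.
\qed\end{proof}

The next proof is the only place where nonstationary controls appear.

\begin{theorem}\label{T-core}
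There is a function $V\in\Sobl(\Rd)$ with $\inf V>0$ and $\cG V=\Lambda^*V$.
\end{theorem}

\begin{proof}
Fix $\lambda\in(\Lambda^*,\Lambda^*+\epsilon]$, and let $\varphi_n$ be given by
Lemma~\ref{L-Dir} with $h=0$. Choose $x$ and $U\in\Uadm$ with
$\Lambda^U_x<\lambda$. Since $c\ge0$, the function
$t\mapsto\E^{\lambda t}\Exp^U_x[Z^\lambda_t]$ is nondecreasing. Thus
$\Exp^U_x[Z^\lambda_t]$ is bounded and decays exponentially, and
\begin{equation}\label{E-int}
\Exp^U_x\int_0^\infty Z^\lambda_s\,\D s<\infty .
\end{equation}
Also $Z^\lambda_s\ge\E^{-\lambda(s-t)}Z^\lambda_t$ for $s\ge t$, which gives
$Z^\lambda_t\le\lambda\int_t^\infty Z^\lambda_s\,\D s$. For $n>\abs{x}$, it
follows from \eqref{E-sub}, (F6) and the boundary condition that
\[
\varphi_n(x)\le\Exp^U_x\bigl[Z^\lambda_{t\wedge\tau_n}
\varphi_n(X_{t\wedge\tau_n})\bigr]
\le\lambda\,\Exp^U_x\int_{\tau_n}^\infty Z^\lambda_s\,\D s
+\norm{\varphi_n}_\infty\Exp^U_x[Z^\lambda_t].
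\]
Let $t\to\infty$, and then $n\to\infty$. By \eqref{E-int}, $\varphi_n(x)\to0$.
Hence \eqref{E-low} forces $\min_{\bar B_R}\varphi_n<1$ for all large $n$.

We can therefore choose $\lambda_k\searrow\Lambda^*$ and $n_k\to\infty$ so that
$\beta_k<1$ in Lemma~\ref{L-lim}, with $h=0$. Part (a) of that lemma completes
the proof.
\qed\end{proof}

\begin{corollary}\label{C-MPE}
Let $v\in\Usm$ and $g\in\sCo\cup\{0\}$ satisfy $\Lambda^v(c+g)=\Lambda^*$. Then
the multiplicative Poisson equation $\Lg_v\Psi+(c_v+g)\Psi=\Lambda^*\Psi$ has a
solution $\Psi\in\Sobl(\Rd)$ with $\inf\Psi>0$.
\end{corollary}

\begin{proof}
Consider the model with a single action, drift $b_v$ and cost $c_v+g$. Its optimal
value is $\Lambda^v(c+g)=\Lambda^*$, so it satisfies \eqref{E-nm}. Apply
Theorem~\ref{T-core} to this model.
\qed\end{proof}

\section{Proofs for the control problem}\label{S3}

Let $\mathcal S$ be the set of pairs $(v,\Psi)\in\Usm\times\Sobl(\Rd)$ such that
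\[
\inf\Psi>0\qquad\text{and}\qquad\Lg_v\Psi+c_v\Psi\le\Lambda^*\Psi .
\]

\begin{lemma}\label{L-super}
Let $(v,\Psi)\in\mathcal S$. For every stopping time $\theta$ and every $x$,
\begin{equation}\label{E-super}
(\inf\Psi)\,\Exp^v_x\bigl[Z_\theta\Ind_{\{\theta<\infty\}}\bigr]
\le\Exp^v_x\bigl[Z_\theta\Psi(X_\theta)\Ind_{\{\theta<\infty\}}\bigr]\le\Psi(x).
\end{equation}
The control $v$ is stable, and $\Lambda^v_x\le\Lambda^*$ for all $x$. If
$\Lg_v\Psi+(c_v+g)\Psi\le\Lambda^*\Psi$ for some $g\in\sCo$, then also
$\Lambda^v_x(c+g)\le\Lambda^*$ for all $x$.
\end{lemma}

\begin{proof}
Apply (F6) at $\theta\wedge n\wedge\tau_n$ and use Fatou's lemma to get
\eqref{E-super}. The choice $\theta=T$ gives $\Lambda^v_x\le\Lambda^*$, and the
same argument applies to the cost $c+g$. For $\abs{x}>R$ and
$\theta=t\wedge\hit_R$, we have $Z_\theta\ge\E^{\epsilon\theta}$ by
\eqref{E-nm}. Letting $t\to\infty$ gives
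$\Exp^v_x[\E^{\epsilon\hit_R}]\le\Psi(x)/\inf\Psi$, so $v$ is stable.
\qed\end{proof}

\begin{pA}
Take $V$ from Theorem~\ref{T-core} and set $V^*=V/V(0)$. By (A1) and the embedding
in (F3), the function $\min_u[b^i(\cdot,u)\partial_iV^*+c(\cdot,u)V^*]$ is locally
H\"older continuous. So $V^*\in\Cc^2(\Rd)$ by (F4), and \eqref{E-HJB} holds at
every point.

If $V^*$ is any function as in the statement and $v$ is a selector for it, then
$(v,V^*)\in\mathcal S$. By Lemma~\ref{L-super}, $v$ is stable and
$\Lambda^*\le\Lambda^*_x\le\Lambda^v_x\le\Lambda^*$ for all $x$. Also
$\Lambda^*\le\lm\le\Lambda^v=\Lambda^*$.
\qed\end{pA}

Every $v\in\Usm^*$ now satisfies $\Lambda^v=\Lambda^*$, and so it is stable by
Corollary~\ref{C-MPE} and Lemma~\ref{L-super}. Thus $\hit_r$ is almost surely
finite in \eqref{E-rep}. For uniqueness we need a comparison lemma.

\begin{lemma}\label{L-touch}
Let $(v,\Psi)\in\mathcal S$, and let $V\in\Sobl(\Rd)$ be positive with
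$\cG V\ge\Lambda^*V$. Suppose that for some $r>0$,
\begin{equation}\label{E-min}
V(x)\le\Exp^v_x\bigl[Z_{\hit_r}V(X_{\hit_r})\bigr]\qquad\text{for }\abs{x}>r .
\end{equation}
Then $V/\Psi$ is constant.
\end{lemma}

\begin{proof}
Let $\kappa=\max_{\bar B_r}V/\Psi$. By \eqref{E-min} and \eqref{E-super}, the
inequality $V\le\kappa\Psi$ also holds outside $\bar B_r$. So $w=\kappa\Psi-V$ is
nonnegative and vanishes at some point. It satisfies
$\Lg_vw-\Lambda^*w\le-c_vw\le0$. By (F1) on large balls, $w\equiv0$.
\qed\end{proof}

\begin{pB}
Assume \eqref{E-mono}. Fix $r>0$ and a function $h\in\sCo$ supported in $B_r$. For
large $n$, let $\varphi_n$ be given by Lemma~\ref{L-Dir} with this $h$ and
$\lambda=\Lambda^*+1/n$. Let $\beta_n$, $\beta$ and $V$ be as in
Lemma~\ref{L-lim}.

Suppose that $\beta<\infty$. Then $g=h\,(V\wedge\beta^{-1})/V$ belongs to $\sCo$,
and Lemma~\ref{L-lim}(a) gives $\cG V+gV=\Lambda^*V$ with $\inf V>0$. Applying
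Lemma~\ref{L-super} to a selector for $V$, we get
$\lm(c+g)\le\Lambda^*=\lm(c)$, contrary to \eqref{E-mono}. Hence $\beta=\infty$,
and $\cG V\ge\Lambda^*V$.

Now take any $(v,\Psi)\in\mathcal S$. Let $r<\abs{x}<n$ and
$\theta=t\wedge\hit_r\wedge\tau_n$. Since $h=0$ outside $B_r$, \eqref{E-sub} and
(F6) give
$\varphi_n(x)\le\Exp^v_x[\E^{-\theta/n}Z_\theta\varphi_n(X_\theta)]$. Split the
expectation according to whether $\theta$ equals $\hit_r$, $\tau_n$ or $t$, and
use \eqref{E-super} on the last two events. This yields
\[
\varphi_n(x)\le\Exp^v_x\bigl[Z_{\hit_r}\varphi_n(X_{\hit_r})\bigr]
+\bigl(1+\E^{-t/n}\norm{\varphi_n}_\infty\bigr)\frac{\Psi(x)}{\inf\Psi}.
\]
Let $t\to\infty$, divide by $\beta_n$, and let $n\to\infty$ along the subsequence
of Lemma~\ref{L-lim}. The last term disappears because $\beta_n\to\infty$. The
first term converges because $\varphi_n/\beta_n\to V$ uniformly on $\partial B_r$
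and $\Exp^v_x[Z_{\hit_r}]<\infty$. We obtain \eqref{E-min}, and so $V/\Psi$ is
constant by Lemma~\ref{L-touch}.

The function $V$ does not depend on $(v,\Psi)$, and we may take $\Psi=V^*$ with
one of its selectors. Thus $V$ is a multiple of $V^*$. Since $r$ was arbitrary, we
have proved:
\begin{equation}\label{E-key}
\text{if }(v,\Psi)\in\mathcal S,\text{ then }\Psi=\Psi(0)V^*,
\text{ and }V^*\text{ satisfies \eqref{E-min} under $v$ for every }r>0 .
\end{equation}

For (i), let $(\widetilde V,\Lambda)\in\mathfrak V_\circ$ solve
$\cG\widetilde V=\Lambda\widetilde V$, and let $v$ be a selector for
$\widetilde V$. Then $(v,\widetilde V)\in\mathcal S$. By \eqref{E-key},
$\widetilde V=V^*$, and hence $\Lambda=\Lambda^*$.

For (ii), selectors are optimal by Theorem~\ref{T-exist}. If $v\in\Usm^*$, then
Corollary~\ref{C-MPE} gives $(v,\Psi)\in\mathcal S$ with
$\Lg_v\Psi+c_v\Psi=\Lambda^*\Psi$. By \eqref{E-key}, $V^*$ solves the same
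equation, so $v$ is a selector for $V^*$.

For (iii), we have $(v,V^*)\in\mathcal S$ by (ii). The two inequalities that make
up \eqref{E-rep} are then \eqref{E-key} and \eqref{E-super}.

It remains to prove the converse. Suppose that \eqref{E-rep} holds for some
$v\in\Usm^*$ and $r>0$, and that $\Lambda^v(c+h)=\Lambda^v(c)=\Lambda^*$ for some
$h\in\sCo$. Corollary~\ref{C-MPE} gives $(v,\Psi)\in\mathcal S$ with
$\Lg_v\Psi+(c_v+h)\Psi=\Lambda^*\Psi$. By Lemma~\ref{L-touch}, $\Psi$ is a
positive multiple of $V^*$. Therefore
\[
\Lambda^*\Psi=\cG\Psi\le\Lg_v\Psi+c_v\Psi=(\Lambda^*-h)\Psi ,
\]
which is impossible because $h\in\sCo$.
\qed\end{pB}

\begin{pC}
Let $(V,\Lambda)\in\mathfrak V$ solve $\cG V=\Lambda V$, and let $v$ be a selector
for $V$. By Assumption~\ref{A-bdd}, the constant in (F2) for the equation
$\Lg_vV+(c_v-\Lambda)V=0$ is the same on all unit balls. Chaining such balls from
the origin gives a constant $\kappa$ with
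\begin{equation}\label{E-growth}
\abs{\log V(x)}\le\kappa(1+\abs{x})\qquad\forall\,x\in\Rd .
\end{equation}
Hence $F(x)=\log V(x)+(\kappa+1)\abs{x}$ tends to infinity with $\abs{x}$. Outside
$B_R$ we have $\Lg_v\log V\le\Lg_vV/V\le-\epsilon$ by \eqref{E-nm}, and so
\[
\Lg_vF(x)\le-\epsilon+(\kappa+1)\,
\frac{\langle b_v(x),x\rangle^++\frac12\operatorname{trace}a(x)}{\abs{x}} .
\]
The fraction tends to zero at infinity. Thus, for some $\rho\ge R$, both
$\Lg_vV\le0$ and $\Lg_vF\le0$ outside $B_\rho$. For $\delta>0$, (F1) on large
annuli gives $V+\delta F\ge\min_{\partial B_\rho}(V+\delta F)$ outside $B_\rho$.
Letting $\delta\searrow0$, we get $V\ge\min_{\partial B_\rho}V$ there. So
$\inf V>0$.

If $v$ is a selector for $V^*$, then
$V^*(x)=\Exp^v_x[Z_{T\wedge\tau_n}V^*(X_{T\wedge\tau_n})]$ by (F6). By
\eqref{E-growth}, the integrand is at most
$\exp\bigl(T\norm{c}_\infty+\kappa+\kappa\sup_{t\le T}\abs{X_t}\bigr)$. This is
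integrable, since $\sup_{t\le T}\abs{X_t}$ has Gaussian tails when $b$ and
$\sigma$ are bounded. Dominated convergence as $n\to\infty$ gives
\eqref{E-mart}.
\qed\end{pC}

\begin{thebibliography}{99}

\bibitem{AlB}
C.~D. Aliprantis and K.~C. Border.
\emph{Infinite dimensional analysis}, third edition. Springer, Berlin, 2006.

\bibitem{AP}
S.~R. Anugu and G.~Pang.
Ergodic risk sensitive control of diffusions under a general structural
hypothesis. arXiv:2511.01100.

\bibitem{AB}
A.~Arapostathis and A.~Biswas.
Infinite horizon risk-sensitive control of diffusions without any blanket
stability assumptions.
\emph{Stochastic Process. Appl.}, 128:1485--1524, 2018. arXiv:1601.00258.

\bibitem{ABBS}
A.~Arapostathis, A.~Biswas, V.~S. Borkar, and K.~Suresh Kumar.
A variational characterization of the risk-sensitive average reward for
controlled diffusions on $\mathbb{R}^d$. arXiv:1903.08346.

\bibitem{ABS}
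A.~Arapostathis, A.~Biswas, and S.~Saha.
Strict monotonicity of principal eigenvalues of elliptic operators in
$\mathbb{R}^d$ and risk-sensitive control.
\emph{J. Math. Pures Appl.}, 124:169--219, 2019. arXiv:1704.02571.

\bibitem{ABor}
A.~Arapostathis and V.~S. Borkar.
On the relative value iteration with a risk-sensitive criterion.
arXiv:1912.08758.

\bibitem{book}
A.~Arapostathis, V.~S. Borkar, and M.~K. Ghosh.
\emph{Ergodic control of diffusion processes}.
Cambridge University Press, Cambridge, 2011.

\bibitem{Biswas}
A.~Biswas.
An eigenvalue approach to the risk sensitive control problem in near monotone
case. \emph{Systems Control Lett.}, 60:181--184, 2011.

\bibitem{survey}
A.~Biswas and V.~S. Borkar.
Ergodic risk-sensitive control---a survey. arXiv:2301.00224.

\bibitem{BBK}
A.~Biswas, V.~S. Borkar, and K.~Suresh Kumar.
Risk-sensitive control with near monotone cost.
\emph{Appl. Math. Optim.}, 62:145--163, 2010.

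\bibitem{BM}
V.~S. Borkar and S.~P. Meyn.
Risk-sensitive optimal control for Markov decision processes with monotone cost.
\emph{Math. Oper. Res.}, 27:192--209, 2002.

\bibitem{FCS}
D.~Fischer-Colbrie and R.~Schoen.
The structure of complete stable minimal surfaces in 3-manifolds of non-negative
scalar curvature. \emph{Comm. Pure Appl. Math.}, 33:199--211, 1980.

\bibitem{FM}
W.~H. Fleming and W.~M. McEneaney.
Risk-sensitive control on an infinite time horizon.
\emph{SIAM J. Control Optim.}, 33:1881--1915, 1995.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic partial differential equations of second order}, second edition.
Springer, Berlin, 1983.

\bibitem{GK}
I.~Gy\"ongy and N.~Krylov.
Existence of strong solutions for It\^o's stochastic equations via
approximations. \emph{Probab. Theory Related Fields}, 105:143--158, 1996.

\bibitem{HM}
R.~A. Howard and J.~E. Matheson.
Risk-sensitive Markov decision processes.
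\emph{Management Sci.}, 18:356--369, 1972.

\bibitem{Jas}
A.~Ja\'skiewicz.
Average optimality for risk-sensitive control with general state space.
\emph{Ann. Appl. Probab.}, 17:654--675, 2007.

\bibitem{KS}
H.~Kaise and S.-J. Sheu.
On the structure of solutions of ergodic type Bellman equation related to
risk-sensitive control. \emph{Ann. Probab.}, 34:284--320, 2006.

\bibitem{Krylov}
N.~V. Krylov.
\emph{Controlled diffusion processes}. Springer, New York, 1980.

\bibitem{Nagai}
H.~Nagai.
Bellman equations of risk-sensitive control.
\emph{SIAM J. Control Optim.}, 34:74--101, 1996.

\bibitem{Pinsky}
R.~G. Pinsky.
\emph{Positive harmonic functions and diffusion}.
Cambridge University Press, Cambridge, 1995.

\bibitem{QS}
A.~Quaas and B.~Sirakov.
Principal eigenvalues and the Dirichlet problem for fully nonlinear elliptic
operators. \emph{Adv. Math.}, 218:105--135, 2008.

\end{thebibliography}
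\end{document}
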